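\documentclass[10pt]{article}
\usepackage[mathscr]{eucal}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\uhat}{\hat u}
\newcommand{\qd}{q^\dagger}
\newcommand{\hmix}{\widetilde H_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\operatorname{pf}}

\begin{document}
\title{Saddle Points of the Data Decide the Sparse Approximability of Identified Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a random diffusion coefficient, identified from the state of an elliptic system, can be approximated efficiently as a function of the Karhunen-Lo\`eve variables of that state. We consider analytic data with independent uniform variables and a nondegenerate covariance. If the only critical point of each sample is a nondegenerate maximum, the coefficient is holomorphic in the data and sparse polynomials converge at a dimension-independent rate. If one sample has a saddle point, the error of every sparse grid, polynomial chaos or tensor train approximation with $N$ terms or rank $N$ is at least $c_\eps N^{-\eps}$ for every $\eps>0$, however fast the eigenvalues of the covariance decay. The second case always occurs on a domain that is not contractible. The same alternative decides whether finite noise least squares estimates with a mixed derivative penalty converge at a H\"older rate in the regularization parameter. Three examples illustrate the results and show that the lower bound cannot be improved.
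\end{abstract}

\section{Introduction}
This paper examines how the coefficient $q$ in
\begin{equation}\label{eq:model}
-\nabla\cdot(q\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D,
\end{equation}
depends on the random variables that describe a measurement of $u$. Here $D\subset\R^d$, $d\ge2$, is a smooth bounded connected domain and the source $f>0$ is known. The measurement is a random field, given for instance by its Karhunen-Lo\`eve (KL) series,
\begin{equation}\label{eq:data}
\uhat_y(x)=\uhat_0(x)+\sum_{k=1}^\infty y_k\psi_k(x),\qquad y\in\Gamma:=[-1,1]^{\N},
\end{equation}
where $\Gamma$ carries the uniform probability measure $dy$. We write $\qd(\cdot,y)$ for the coefficient whose state is $\uhat_y$.

\vspace{1em}

Borggaard and van Wyk \cite{BvW} proposed to compute this coefficient on a sparse grid in the variables $y$ of the data. They truncate \eqref{eq:data} after $n$ terms, obtaining a field $\uhat^n$ on $D\times\Gamma^n$ with $\Gamma^n=[-1,1]^n$, and solve a finite noise problem of the form
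\begin{equation}\label{eq:Pn}\tag{$P^n$}
\begin{split}
&\min_{q\in\hmix}\ \frac12\|u(q)-\uhat^n\|^2_{L^2(\Gamma^n;H^1_0(D))}+\frac\beta2\|q\|^2_{\hmix}\\
&\text{s.t. }\ q\ge q_{\min}>0,\quad \|q(\cdot,y)\|_H\le q_{\max}\ \text{ a.e.}
\end{split}
\end{equation}
Here $u(q)$ solves \eqref{eq:model}, $H$ is an $L^2$-Sobolev space on $D$ of integer order greater than $d/2$, and for a fixed integer $s\ge1$
\[
\|q\|^2_{\hmix}=\sum_{|\gamma|_\infty\le s}\int_{\Gamma^n}\|D_y^\gamma q(\cdot,y)\|_H^2\,dy .
\]
They point out that the coefficient need not inherit the smoothness of the data in $y$, but expect its smoothness to improve as $n$ grows. That expectation rests on treating the KL variables as a basis of all centered square integrable random variables, which independent variables are not: $y_1y_2$ is orthogonal to every $y_k$. We therefore ask which data lead to a coefficient that a sparse grid can resolve. We use the formulation of \cite{BvW}, but none of its theorems.

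\vspace{1em}

For the forward problem the corresponding question is well understood. The state is holomorphic in the coefficient, and $\ell^p$ summability of the input expansion gives $N$-term polynomial approximations with mean square error of order $N^{-(1/p-1/2)}$ \cite{CDS,CCS,CD}. The same mechanism applies to Bayesian inversion, where the variables are those of the prior \cite{SS}. The lower bounds for sparse and low-rank approximation of the forward problem in \cite{BCD} are themselves algebraic. Slower than algebraic convergence is known in operator learning, as a worst case over classes of Lipschitz or finitely differentiable operators \cite{LS,BFN}. Such bounds do not say whether a particular map, such as $\uhat_y\mapsto\qd(\cdot,y)$, is a bad one.

\vspace{1em}

For a single sample, \eqref{eq:model} is a transport equation for $q$ along the gradient flow of $u$, as Richter \cite{Ri} observed. H\"older stability estimates were proved in \cite{BCDPW}. Briane \cite{Br} used the flow to decide whether a bounded coefficient exists near a saddle point when $f=0$. The adjoint transport equation governs the estimation of linear functionals of $q$ \cite{NP}, and Liu, Chang and Hu \cite{LCH} analyze its singularity when the state has one nondegenerate critical point. These works do not address approximation in the random variables of the data.

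\vspace{1em}

We show that the answer depends on the shape of the samples. Let $\sigma_N(\qd)$ be the error defined in Section \ref{sec:sep}. It bounds from below the $L^2$ error of every sum of $N$ products of univariate functions of the $y_k$, and of every tensor train of rank $N$. Let $q_n^*$ minimize \eqref{eq:Pn}. For analytic, nondegenerate data with amplitudes $b=(b_k)\in\ell^p$ and an admissible $\qd$, we prove the following, with constants independent of $N$, $n$ and $\beta\le1$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Critical points of the samples & $\sigma_N(\qd)$ & $\|q_n^*-\qd\|_{L^2(D\times\Gamma)}$\\
\hline
nondegenerate maxima only & $\le CN^{-(1/p-1/2)}$ & $\le C\big(\beta^{1/4}+\sum_{k>n}b_k\big)$\\
a saddle point in some sample & $\ge c_\eps N^{-\eps}$ for all $\eps>0$ & $\ge c_\eps\beta^{\eps}$ for all $\eps>0$\\
\hline
\end{tabular}
\end{center}
The second row is our main result. It needs no lower bound on the amplitudes, and it can occur while $\qd$ has any prescribed finite number of derivatives. The reason is that $\qd$ has a singularity of finite order on the stable manifold of the saddle point, and that this manifold, viewed in $D\times\Gamma$, is curved in infinitely many directions.

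\vspace{1em}

In Section \ref{sec:coef} we state our assumptions and construct $\qd$. Section \ref{sec:nosaddle} treats data without saddle points, and Section \ref{sec:saddle} contains the lower bound. We apply both results to \eqref{eq:Pn} in Section \ref{sec:fn} and give examples in Section \ref{sec:ex}.

\section{The Identified Coefficient}\label{sec:coef}
Fix a complex neighborhood of $\overline D$, and let $\mathscr A$ be the Banach space of bounded holomorphic functions on it. A \emph{saddle point} is a nondegenerate critical point with an indefinite Hessian. Unlabeled norms and inner products of functions of $(x,y)$ are those of $L^2(D\times\Gamma)$, and functions on $\Gamma^n$ are regarded as functions on $\Gamma$. The following assumption holds throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] The functions $f,\uhat_0,\psi_k\in\mathscr A$ are real on $\overline D$, with $f>0$ on $\overline D$ and $\uhat_0=\psi_k=0$ on $\partial D$. The amplitudes $b_k:=\|\psi_k\|_{\mathscr A}>0$ belong to $\ell^p$ for some $0<p<1$.
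\item[(ii)] For every $y\in\Gamma$, the outward normal derivative of $\uhat_y$ is negative on $\partial D$, and $\Delta\uhat_y<0$ at each critical point of $\uhat_y$.
\item[(iii)] No nonzero distribution with compact support in $D$ annihilates all the $\psi_k$.
\end{enumerate}
\end{assumption}

Part (ii) is a form of Richter's condition \cite{Ri}. By Hopf's lemma and \eqref{eq:model}, it holds whenever each sample is the state of a positive $C^1$ coefficient. It excludes interior local minima, so that $\uhat_y>0$ in $D$. Part (iii) says that every interior linear measurement of the data has positive variance. By the Hahn-Banach theorem it means that the span of the $\psi_k$ is dense in $C^\infty(D)$. In particular, finitely many derivatives at finitely many points of $D$ can be prescribed exactly by a finite linear combination of the $\psi_k$. We give $\Gamma$ the product topology, so that it is compact and $y\mapsto\uhat_y\in\mathscr A$ is continuous.

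\subsection{Representation along the Gradient Flow}
For a function $w$, let $\Phi_t$ be the flow of $\nabla w$, and set
\begin{equation}\label{eq:Q}
J_t(x)=\exp\int_0^t\Delta w(\Phi_\tau(x))\,d\tau,\qquad Q[w](x)=\int_0^\infty f(\Phi_t(x))\,J_t(x)\,dt .
\end{equation}
Thus $J_t$ is the Jacobian determinant of $\Phi_t$. If $w=\uhat_y$, then $\nabla w$ points into $D$ on the boundary, and $\Phi_t$ maps $\overline D$ into itself for $t\ge0$. The first lemma is the classical method of characteristics, in the form we need.

\begin{lemma}\label{lem:rep}
The function $\qd(x,y):=Q[\uhat_y](x)$ is continuous and positive on $\overline D\times\Gamma$. For each $y$, $q=\qd(\cdot,y)$ is the only bounded function for which $\uhat_y$ is a weak solution of \eqref{eq:model}, and
\begin{equation}\label{eq:transport}
q=J_t\;q\circ\Phi_t+\int_0^tJ_\tau\;f\circ\Phi_\tau\,d\tau\qquad\text{for all }t\ge0 .
\end{equation}
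\end{lemma}
\begin{proof}
By (ii) and compactness there are $c,C>0$ such that $\Delta w\le-c+C|\nabla w|^2$ on $\overline D$ for all samples $w$. Since $\int_0^\infty|\nabla w(\Phi_t(x))|^2dt\le\max w$, we have $J_t\le C'e^{-ct}$ uniformly. This gives continuity and positivity, and \eqref{eq:transport} follows from the semigroup property.

For $v\in C_c^\infty(D)$, let $v_t=v\circ\Phi_t^{-1}$, extended by zero. Then $v_t\in C_c^\infty(D)$ and $\partial_tv_t=-\nabla w\cdot\nabla v_t$. By a change of variables, a bounded $q$ satisfies \eqref{eq:transport} a.e.\ if and only if
\[
\int_Dqv\,dx=\int_Dqv_t\,dx+\int_0^t\int_Dfv_\tau\,dx\,d\tau\qquad\text{for all } v \text{ and } t .
\]
Differentiation in $t$ shows that this is equivalent to the weak form of \eqref{eq:model}. Letting $t\to\infty$ in \eqref{eq:transport} proves uniqueness.
\end{proof}

The coefficient of the truncated data $\uhat^n$ is $\qd_n(x,y):=\qd(x,y_1,\dots,y_n,0,0,\dots)$. Smoothness results when volumes contract faster than trajectories separate, as in the $C^r$ section theorem \cite{HPS}. Let $\lambda^+$ denote the positive part of the largest eigenvalue of the Hessian.

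\begin{lemma}\label{lem:der}\leavevmode
\begin{enumerate}
\item[(a)] Let $r\in\N$, and suppose that $\Delta\uhat_y+r\lambda^+<0$ at all critical points of all samples. Then the derivatives $D_x^jD_y^\gamma\qd$ with $j+|\gamma|_1\le r$ are continuous and bounded by $Cb^\gamma$.
\item[(b)] Let $w_\eta$ be a smooth family of functions on $D$ with finitely many parameters. Suppose that the trajectory of $\nabla w_0$ from $x_0\in D$ converges to a nondegenerate maximum. Then $Q[w_\eta](x)$ is smooth near $(x_0,0)$ and may be differentiated under the integral sign.
\end{enumerate}
\end{lemma}
\begin{proof}
Take as parameters $b_ky_k$ in (a) and $\eta$ in (b). For $\delta>0$ put $W_t=\exp\int_0^t(\lambda^+(\Phi_\tau)+\delta)\,d\tau$. A derivative $Z$ of $\Phi_t$ of order $j\ge1$ in $x$ and the parameters solves $dZ/dt=\nabla^2w\,Z+R$ with $|Z(0)|\le1$. Here $R$ is a sum of bounded multiples of products of lower order derivatives, of total order at most $j$. By induction $|R|\le CW_t^j$ and
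\[
|Z(t)|\le W_t+C\int_0^t\frac{W_t}{W_\tau}\,e^{-\delta(t-\tau)}\,W_\tau^j\,d\tau\le C'W_t^j .
\]
The derivatives of order $j$ of $\log J_t$ are then at most $C\int_0^tW_\tau^j\,d\tau\le C'W_t^j$. Hence those of $f(\Phi_t)J_t$ up to order $r$ are at most $CW_t^rJ_t$.

In case (a) we have $\Delta w+r(\lambda^++\delta)\le-c+C|\nabla w|^2$ for small $\delta$, so $W_t^rJ_t$ decays exponentially as in Lemma \ref{lem:rep}. In case (b), all nearby trajectories remain after a fixed time in a ball where the Hessian is negative definite. Then $W_t^rJ_t\le Ce^{(r\delta-c)t}$ for any $r$, and we take $\delta<c/r$.
\end{proof}

\subsection{Separated Approximations}\label{sec:sep}
\begin{definition}
For $\ell,N\in\N$, let $\mathscr S_N^\ell$ be the set of $v\in L^2(D\times\Gamma)$ such that, for a.e.\ $x$, the function $v(x,\cdot)$ is a sum of $N$ products $g(y_1,\dots,y_\ell)\,h(y_{\ell+1},y_{\ell+2},\dots)$ of square integrable functions. Put
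\[
\sigma_N^\ell(q)=\inf_{v\in\mathscr S_N^\ell}\|q-v\|,\qquad\sigma_N(q)=\sup_\ell\sigma_N^\ell(q).
\]
\end{definition}

A sum $\sum_{j=1}^Nc_j(x)\prod_k\varphi_{jk}(y_k)$ belongs to $\mathscr S_N^\ell$ for every $\ell$, whatever the univariate functions are. This covers $N$-term polynomial chaos expansions and the hierarchical hat function expansions of \cite{BvW}, with arbitrary adaptive refinement. Tensor trains in $x,y_1,y_2,\dots$ with ranks at most $N$ also belong to every $\mathscr S_N^\ell$. Since Assumption \ref{ass} is invariant under renumbering, our results hold for any fixed order of the $y_k$.

\section{Data without Saddle Points}\label{sec:nosaddle}
A nondegenerate maximum also attracts nearby complex trajectories. This places the inverse problem within the theory developed for the forward problem.

\begin{lemma}\label{lem:hol}
Suppose that every critical point of every sample is a nondegenerate maximum. Then for some $\rho>0$, $Q$ is a bounded holomorphic map from the $2\rho$-neighborhood of $\{\uhat_y:y\in\Gamma\}$ in $\mathscr A$ into the complexification of $H$.
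\end{lemma}
\begin{proof}
Let $w$ be a sample and $x_0\in\overline D$. The critical points of $w$ are isolated, so $\Phi_t(x_0)$ converges to one of them, say $x_1$. The matrix $\nabla^2w(x_1)$ is real, symmetric and negative definite. There are therefore a small ball $B\subset\mathbb C^d$ centered at $x_1$ and $c>0$ such that
\[
\operatorname{Re}\big(\overline{(z-x_1)}\cdot\nabla v(z)\big)<0\ \text{ on }\partial B,\qquad\operatorname{Re}\Delta v\le-c\ \text{ on }B
\]
for all $v\in\mathscr A$ near $w$. Thus $B$ is forward invariant under the flow of $\nabla v$ in real time. Choose $T$ with $\Phi_T(x_0)\in B$. For $(z,v)$ near $(x_0,w)$ in $\mathbb C^d\times\mathscr A$, the trajectory of $\nabla v$ from $z$ then exists for all $t\ge0$, lies in $B$ for $t\ge T$, and is holomorphic in $(z,v)$. The integrand in \eqref{eq:Q} is bounded by $Ce^{-ct}$, so $Q[v](z)$ is bounded and holomorphic near $(x_0,w)$.

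By compactness the same is true on a uniform neighborhood of $\overline D\times\{\uhat_y:y\in\Gamma\}$. Cauchy's formula in $z$ gives the assertion in $H$.
\end{proof}

\begin{thm}[Dimension-Independent Rates]\label{thm:upper}
Suppose that every critical point of every sample is a nondegenerate maximum. Then the $N$ largest terms of the Legendre series of $\qd$ approximate it in $L^2(\Gamma;H)$ with error at most $CN^{-(1/p-1/2)}$. Moreover, $\sup_n\|\qd_n\|_{\hmix}<\infty$ for every $s$.
\end{thm}
\begin{proof}
We use the following result of \cite{CCS}; see also \cite[Section 3]{CD}. If a map between complex Banach spaces is bounded and holomorphic on a uniform neighborhood of a set of the form \eqref{eq:data}, and $b\in\ell^p$ with $p<1$, then the norms of its Legendre coefficients in $y$ belong to $\ell^p$. The first assertion follows from this, Lemma \ref{lem:hol}, Parseval's identity and Stechkin's lemma.

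For $|\gamma|_1=m\ge1$, apply Cauchy's estimate with radii $\rho\gamma_k/(mb_k)$ in the variables with $\gamma_k>0$. Since $\gamma_k!\le\gamma_k^{\gamma_k}$, it gives
\begin{equation}\label{eq:cauchy}
\sup_{y\in\Gamma}\|D_y^\gamma\qd(\cdot,y)\|_H\le C(m/\rho)^m\,b^\gamma .
\end{equation}
As $b\in\ell^1$, we have $\sum_k\log(1+tb_k)=o(t)$ for $t\to\infty$. Hence, for all $t>0$,
\[
\sum_{|\gamma|_1=m,\ |\gamma|_\infty\le s}b^\gamma\le t^{-m}\prod_k(1+tb_k)^s\le Ct^{-m}e^{\rho t/(2e)} .
\]
At $t=2em/\rho$ the right hand side is $C(\rho/2m)^m$. The sum of \eqref{eq:cauchy} over all nonzero $\gamma$ with $|\gamma|_\infty\le s$ is therefore at most $C\sum_m2^{-m}$.
\end{proof}

\section{Data with a Saddle Point}\label{sec:saddle}
We first linearize the gradient flow near a suitable saddle point. We then show that $\qd$ is singular there, and that the stable manifold has high rank curvature in $y$. Together these facts produce test functions that detect $\qd$ but are almost orthogonal to all functions of low rank.

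\subsection{Linearizing Coordinates}
\begin{definition}
A point $y\in\Gamma^\circ:=(-1,1)^\N$ is \emph{generic} if all critical points of $\uhat_y$ are nondegenerate, there is a saddle point $x_*$ at which $\uhat_y$ is strictly larger than at any other saddle point, and the eigenvalues of $\nabla^2\uhat_y(x_*)$ are linearly independent over $\mathbb Q$.
\end{definition}

\begin{lemma}\label{lem:generic}\leavevmode
\begin{enumerate}
\item[(a)] If $\uhat_y$ has a degenerate critical point for some $y\in\Gamma^\circ$, then some sample has a saddle point.
\item[(b)] If some sample has a saddle point, then there is a finitely supported generic point, and the generic points contain a set of positive measure.
\item[(c)] If $y$ is generic and $k\in\N$, then $y+\eta e_k$ is generic for all small $\eta$ outside a countable set.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Add a small positive multiple of a combination of the $\psi_k$ whose gradient at the critical point is zero and whose Hessian there is the identity. The point becomes nondegenerate with a positive eigenvalue. By (ii) it also has a negative one.

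(b) Saddle points persist under small perturbations, so we may start from a finitely supported $y\in\Gamma^\circ$. The critical points of all samples lie in one compact subset of $D$. For large $n$, the vectors $\nabla\psi_1,\dots,\nabla\psi_n$ span $\R^d$ at each point of that set. By Sard's theorem, $\uhat_y$ has only nondegenerate critical points for a.e.\ $y\in(-1,1)^n$, and we may assume this of our $y$. Pick a highest saddle point $x_*$. Add a small combination of the $\psi_k$ that has zero gradient at all critical points, is positive at $x_*$ and zero at the others, and makes the eigenvalues at $x_*$ rationally independent. The resulting point is generic and finitely supported.

On a neighborhood of this point in $\Gamma$, the first two conditions of the definition persist and the eigenvalues $\lambda(y)\in\R^d$ at $x_*(y)$ remain simple. They are continuous in $y$ and analytic in every finite group of variables. Let $0\ne\nu\in\mathbb Z^d$. Since the Hessian at $x_*(y)$ can be varied freely with $x_*(y)$ fixed, at every $y\in\Gamma^\circ$ in this neighborhood some derivative $\partial_{y_k}(\nu\cdot\lambda)$ is nonzero. The set where $\nu\cdot\lambda=0$ and $\partial_{y_k}(\nu\cdot\lambda)\ne0$ meets each line parallel to $e_k$ in a countable set, so it has measure zero. There are countably many pairs $(\nu,k)$.

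(c) Each $\nu\cdot\lambda(y+\eta e_k)$ is analytic in $\eta$ and nonzero at $\eta=0$.
\end{proof}

We use Sternberg's linearization theorem with parameters, in the following form \cite{St,IY}. Let $V_\eta$ be a $C^\infty$ family of vector fields with $\eta\in\R^n$. Suppose that $V_0(x_*)=0$ and that $DV_0(x_*)$ has real, rationally independent eigenvalues. Then for each finite $r$ there is a $C^r$ map $\Theta(x,\eta)$ near $(x_*,0)$, which is a diffeomorphism in $x$, such that
\begin{equation}\label{eq:lin}
D_x\Theta\;V_\eta=\Lambda(\eta)\,\Theta,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).
\end{equation}
Here the $\lambda_i(\eta)$ are the eigenvalues of $DV_\eta$ at the zero of $V_\eta$. The neighborhood may depend on $r$ and on the family.

We apply this to gradient fields near the saddle point $x_*$ of a generic sample $w$, and call $\Theta$ a \emph{linearization}. After rescaling, its inverse $X(\xi,\eta)$ is defined for $|\xi|_\infty\le2$. We order the eigenvalues as $\lambda_1>\dots>\lambda_d$, and split $\xi=(\xi^+,\xi^-)$, $\Theta=(\Theta^+,\Theta^-)$ and $\Lambda=\operatorname{diag}(\Lambda_+,\Lambda_-)$ according to their signs. Put
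\[
\mu=-\tr\Lambda>0,\qquad\alpha=\mu/\lambda_1 .
\]
For the sample $w$ itself, $\alpha$ is irrational. Every trajectory that leaves $x_*$ converges to a higher critical point, which must be a nondegenerate maximum.

\subsection{The Singularity of the Coefficient}
Let $w$ be a generic sample and let $e$ be a unit eigenvector of $\nabla^2w(x_*)$ for $\lambda_1$. Consider $C^1$ curves $\Xi:[0,\infty)\to D$ with
\begin{equation}\label{eq:Xi}
\lambda_1z\,\Xi'(z)=\nabla w(\Xi(z)),\qquad\Xi(0)=x_*,\qquad\Xi'(0)=e .
\end{equation}
In linearizing coordinates the solutions are $\xi_i=c_iz^{\lambda_i/\lambda_1}$, and differentiability at $0$ forces $c_i=0$ for $i\ge2$. So there is exactly one such curve, and $\Xi(z)=X(c_1ze_1)$ for small $z$. It is smooth, because $r$ is arbitrary. Define the smooth positive functions
\[
P(z)=\exp\int_0^z\frac{\Delta w(\Xi(\tau))-\Delta w(x_*)}{\lambda_1\tau}\,d\tau,\qquad G(z)=\frac{f(\Xi(z))\,P(z)}{\lambda_1}.
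\]
With $\tau=e^{\lambda_1t}z$ we have $\Phi_t(\Xi(z))=\Xi(\tau)$ and $J_t(\Xi(z))=(z/\tau)^\alpha P(\tau)/P(z)$. Formula \eqref{eq:Q} thus becomes
\begin{equation}\label{eq:expansion}
P(z)\,Q[w](\Xi(z))=z^\alpha\int_z^\infty\frac{G(\tau)}{\tau^{\alpha+1}}\,d\tau=Az^\alpha-\pf\int_0^1\frac{G(z\tau)}{\tau^{\alpha+1}}\,d\tau,\qquad A:=\pf\int_0^\infty\frac{G(\tau)}{\tau^{\alpha+1}}\,d\tau .
\end{equation}
Here $\pf$ is Hadamard's finite part at $0$: one subtracts a Taylor polynomial and assigns to $\int_0^1\tau^{j-\alpha-1}d\tau$ the value $1/(j-\alpha)$. The term subtracted from $Az^\alpha$ in \eqref{eq:expansion} is smooth on $[0,\infty)$. Consequently $Q[w]$ has a singularity of order $\alpha$ along $\Xi$ unless the \emph{amplitude} $A$ vanishes. As a functional of $f$, the amplitude is an invariant distribution of the kind studied in \cite{DR}. It does vanish when $w$ is the state of a smooth coefficient, but this cannot persist.

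\begin{lemma}\label{lem:amp}
By an arbitrarily small change of one coordinate, any generic point can be moved to a generic point with $A\ne0$.
\end{lemma}
\begin{proof}
Let $w$ be the generic sample. For any $\psi\in C^\infty(D)$ and small $\eta$, the quantities $\Xi,\alpha,P,G$ and $A$ are also defined for $w+\eta\psi$, with $e$ chosen continuously. By \eqref{eq:lin}, for each $r$ the curve $\Xi$ is $C^r$ in $(z,\eta)$ for $z\in[0,1]$ and small $\eta$. In this proof a dot denotes the derivative in $\eta$ at $0$. We claim that $\psi\mapsto\dot A$ is a nonzero distribution with compact support in $D$.

Differentiating \eqref{eq:Xi} gives
\begin{equation}\label{eq:Xidot}
\lambda_1z\,\dot\Xi'-\nabla^2w(\Xi)\,\dot\Xi+\dot\lambda_1z\,\Xi'=\nabla\psi(\Xi),\qquad e\cdot\dot\Xi'(0)=0 .
\end{equation}
This linear system has at most one solution $(\dot\Xi,\dot\lambda_1)\in C^\infty([0,1])^d\times\R$. Indeed, let $\psi=0$. Setting $z=0$ gives $\dot\Xi(0)=0$. The derivative of the equation at $z=0$ is $(\lambda_1-\nabla^2w(x_*))\dot\Xi'(0)=-\dot\lambda_1e$, whence $\dot\lambda_1=0$ and $\dot\Xi'(0)=0$. So $z^{-3}|\dot\Xi|^2\to0$ as $z\to0$. This function is nonincreasing for small $z$, because $\nabla^2w(\Xi)\le\frac32\lambda_1$ there. Hence $\dot\Xi=0$.

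It follows that $\psi\mapsto(\dot\Xi,\dot\lambda_1)$ is a linear map between Fr\'echet spaces whose graph is the solution set of \eqref{eq:Xidot}. By the closed graph theorem it is continuous. Now \eqref{eq:expansion} at $z=1$ reads
\[
A=\pf\int_0^1\frac{G(\tau)}{\tau^{\alpha+1}}\,d\tau+P(1)\,Q[w+\eta\psi](\Xi(1)).
\]
The finite part is a smooth function of $G\in C^r([0,1])$ and of the noninteger $\alpha<r$, and Lemma \ref{lem:der}(b) applies to the last factor. By the chain rule, $\dot A$ is a continuous linear function of $(\psi,\dot\Xi,\dot\lambda_1)$, and hence of $\psi\in C^\infty(D)$.

To see that it is nonzero, let $\psi$ be the squared distance to the curve $\Xi$, multiplied by a cutoff $\chi\ge0$ concentrated near $\Xi(1)$. On the curve, $\nabla\psi=0$ and $\Delta\psi=2(d-1)\chi$. Thus $\Xi$, $\lambda_1$ and $\alpha$ do not depend on $\eta$, and
\[
\dot A=\int_0^\infty\frac{G(\tau)}{\tau^{\alpha+1}}\int_0^\tau\frac{\Delta\psi(\Xi(z))}{\lambda_1z}\,dz\,d\tau>0 .
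\]
This proves the claim. By (iii), $\dot A\ne0$ for some $\psi=\psi_k$. For that $k$ we have $A\ne0$ for all small $\eta\ne0$, and Lemma \ref{lem:generic}(c) completes the proof.
\end{proof}

\subsection{Curvature of the Stable Manifold}
The stable manifold of the saddle point is $\{\Theta^+=0\}$. The next lemma shows that it couples the leading variables to the remaining ones with arbitrarily high rank.

\begin{lemma}\label{lem:rank}
Let $\bar y$ be generic and $m\in\N$. There are integers $\ell<n_0$ with the following property. Let $n\ge n_0$, and let $\Theta$ be a $C^2$ linearization of the family $\nabla\uhat_y$ in which $y_1,\dots,y_n$ vary near their values at $\bar y$. Then there is a point $\bar x$ with $\Theta^+(\bar x,\bar y)=0$ and $|\Theta^-(\bar x,\bar y)|_\infty<1$ such that
\[
\operatorname{rank}\big(\partial_{y_i}\partial_{y_j}\Theta_1(\bar x,\bar y)\big)_{i\le\ell<j\le n}\ge m .
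\]
\end{lemma}
\begin{proof}
Let $w=\uhat_{\bar y}$ and fix a nonconstant trajectory $x(t)\in D$, $t\ge0$, that converges to $x_*$. For any linearization and large $t$, \eqref{eq:lin} shows that the vectors $e^{-\lambda_it}\nabla_x\Theta_i(x(t),\bar y)$ form a basis of solutions of
\[
d\zeta/dt=-\nabla^2w(x(t))\,\zeta .
\]
The solutions of size $O(e^{-\lambda_1t})$ therefore form a line, which does not depend on the linearization. Fix a nonzero solution $\zeta$ on this line. Both $x(t)$ and $\zeta(t)$ are analytic in $t\ge0$. They satisfy $\zeta\cdot dx/dt=0$, because $\nabla_x\Theta_1\cdot\nabla w=\lambda_1\Theta_1$ vanishes on the stable manifold. Hence, near any point of the trajectory, there is a smooth function $\varrho$ with $\varrho(x(t))=0$ and $\nabla\varrho(x(t))=\zeta(t)$.

\medskip
\noindent\emph{Choice of $\ell$ and $n_0$.} Put $M=2m+3d+2$. Choose $\ell$ so that combinations of $\psi_1,\dots,\psi_\ell$ realize all Taylor polynomials of degree $2M$ at $x(0)$. Write $g_\psi(t)=\zeta(t)\cdot\nabla\psi(x(t))$. For any smooth $\chi$ we have $g_{\chi\varrho}=\chi(x(t))|\zeta(t)|^2$. By (iii), any finite number of derivatives of $g_\psi$ at $t=0$ can thus be prescribed with $\psi$ in the span of the $\psi_k$. So the functions $g_{\psi_k}$ span an infinite dimensional space. Choose $n_0$ so that $M$ of those with $\ell<k\le n_0$ are linearly independent.

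By analyticity, for all $t_0$ outside a discrete set, the Wronskian of these $M$ functions is nonzero at $t_0$ and $\psi_1,\dots,\psi_\ell$ realize all Taylor polynomials of degree $2M$ at $x(t_0)$. Given $n$ and $\Theta$, take such a $t_0$ so large that $x(t)$ lies in the chart, with $\Theta^+=0$ and $|\Theta^-|_\infty<1$, for all $t\ge t_0$. Write $t=t_0+\tau$.

\medskip
\noindent\emph{The second variation of the flow.} Let $v_\psi(\tau)$ be the derivative of $\Phi_\tau(x(t_0))$ with respect to $w$ in the direction $\psi$. Let $B_\tau(\varphi,\psi)$ be the scalar product of $\zeta(t)$ with the second derivative in the directions $\varphi$ and $\psi$. Both vanish at $\tau=0$. The variational equations give $dv_\psi/d\tau=\nabla^2w\,v_\psi+\nabla\psi$ and
\begin{equation}\label{eq:var}
\frac d{d\tau}(\zeta\cdot v_\psi)=g_\psi,\qquad
\frac d{d\tau}B_\tau(\varphi,\psi)=\nabla^3w(\zeta,v_\varphi,v_\psi)+\zeta\cdot\nabla^2\varphi\;v_\psi+\zeta\cdot\nabla^2\psi\;v_\varphi .
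\end{equation}
Since the Wronskian is nonzero, there are $\tilde\psi_1,\dots,\tilde\psi_M$ in the span of $\psi_{\ell+1},\dots,\psi_{n_0}$ with $g_{\tilde\psi_j}=\tau^{j-1}+O(\tau^M)$. For $1\le i\le M$, let $\chi_i$ be smooth with $\chi_i(x(t))=\tau^{i-1}/|\zeta(t)|^2$. Let $\varphi_i$ be a combination of $\psi_1,\dots,\psi_\ell$ with the same Taylor polynomial of degree $2M$ at $x(t_0)$ as $\frac12\chi_i\varrho^2$. Along the trajectory,
\[
\nabla\varphi_i=O(\tau^{2M}),\qquad v_{\varphi_i}=O(\tau^{2M+1}),\qquad\nabla^2\varphi_i\;\zeta=\tau^{i-1}\zeta+O(\tau^{2M-1}).
\]
As $v_{\tilde\psi_j}=O(\tau)$, integration of \eqref{eq:var} yields
\[
B_\tau(\varphi_i,\tilde\psi_j)=\frac{\tau^{i+j}}j\Big(\frac1{i+j}+O(\tau)\Big),\qquad1\le i,j\le M .
\]
The Cauchy matrix $(1/(i+j))$ is invertible. Hence $(B_\tau(\psi_i,\psi_j))_{i\le\ell<j\le n}$ has rank at least $M$ for some small $\tau>0$, which we fix.

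\medskip
\noindent\emph{Passage to $\Theta_1$.} By \eqref{eq:lin}, for $y$ near $\bar y$,
\[
\Theta_1(x(t_0),y)=e^{-\lambda_1(y)\tau}\,\Theta_1\big(\Phi_\tau(x(t_0),y),y\big).
\]
Take the Hessian in $y$ at $\bar y$. The three terms containing first derivatives of $\Phi_\tau$ and second derivatives of $\Theta_1$ have rank at most $d$ each. The terms in which the exponential is differentiated have total rank at most $2$, because $\Theta_1=0$ on the trajectory. Therefore
\[
D_y^2\Theta_1(x(t_0),\bar y)-e^{-\lambda_1\tau}D_y^2\Theta_1(x(t_0+\tau),\bar y)=c\,\big(B_\tau(\psi_i,\psi_j)\big)_{i,j}+E,
\]
with $c\ne0$ and $\operatorname{rank}E\le3d+2$. The block $i\le\ell<j$ of the left hand side has rank at least $2m$. One of the points $x(t_0)$ and $x(t_0+\tau)$ can thus serve as $\bar x$.
\end{proof}

\subsection{The Lower Bound}
We convert curvature into a bound on operator norms by H\"ormander's estimate \cite{Ho}. We recall its proof to record the number of derivatives used.

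\begin{lemma}\label{lem:horm}
Let $U_1,U_2\subset\R^m$ be bounded open boxes and let $B$ be an invertible matrix. Let $S(y',y'')\in C^{m+3}(\overline{U_1\times U_2})$ be real, with $\|D_{y'}D_{y''}S-B\|\le\frac12\|B^{-1}\|^{-1}$. For $a\in C_c^{m+1}(U_1\times U_2)$ and real $|\tau|\ge1$, the operator $L^2(U_2)\to L^2(U_1)$ with kernel $ae^{i\tau S}$ has norm at most $C|\tau|^{-m/2}\|a\|_{C^{m+1}}$. The constant depends only on the boxes, on $B$ and on a bound for $\|S\|_{C^{m+3}}$.
\end{lemma}
\begin{proof}
The kernel of the operator times its adjoint is an integral in $y''$ with phase $\tau(S(y',y'')-S(\tilde y',y''))$. The gradient of this phase has length at least $c|\tau||y'-\tilde y'|$, and its derivatives up to order $m+2$ are at most $C|\tau||y'-\tilde y'|$. After $m+1$ integrations by parts, the kernel is bounded by $C\|a\|_{C^{m+1}}^2(1+|\tau||y'-\tilde y'|)^{-m-1}$. Schur's test gives the result.
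\end{proof}

\begin{lemma}\label{lem:section}
Let $y^0$ be generic and $\eps>0$. There are integers $\ell<n_0$ such that, for each $n\ge n_0$, the function
\[
F(x,y)=\qd(x,y_1,\dots,y_n,y^0_{n+1},y^0_{n+2},\dots)
\]
satisfies $\inf_NN^\eps\sigma_N^\ell(F)>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: Constants.} Change one coordinate of $y^0$ to obtain a generic $\bar y$ with $A\ne0$ (Lemma \ref{lem:amp}). With $\bar\lambda_i$ the eigenvalues at $\bar y$, put
\[
\delta=\tfrac15\big(\bar\lambda_1-\max\{\bar\lambda_2,0\}\big),\qquad\lambda_0=\bar\lambda_1-2\delta,\qquad\kappa=d\delta+\sum_i|\bar\lambda_i|,\qquad L=\kappa+\frac\kappa{2\eps}.
\]
Choose integers $m$ and $K$ with $\lambda_0m/2>L+d\kappa$ and $K\delta\ge L$. Take $\ell$ and $n_0$ from Lemma \ref{lem:rank}, and increase $n_0$ beyond the index of the changed coordinate. Fix $n\ge n_0$ and a linearization of class $C^{K+m+3}$. Choose the sign of $\Theta_1$ so that $\Xi$ follows the positive $\xi_1$-axis.

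From now on $y=(y_1,\dots,y_n)$ stays in a small neighborhood of $\bar y$, on which the $\lambda_i(y)$ are bounded away from zero and within $\delta$ of $\bar\lambda_i$. There
\begin{equation}\label{eq:gaps}
\lambda_1\ge\lambda_0+\delta\ge4\delta,\qquad\lambda_i\le\lambda_0-2\delta\ \ (i\ge2),\qquad\sum_i|\lambda_i|\le\kappa,\qquad\vartheta:=K\lambda_1-\mu\ge3\kappa .
\end{equation}
Constants below may depend on these choices, but not on $t$ or $N$.

\medskip
\noindent\emph{Step 2: Growth of a derivative near the stable manifold.} Let $\tilde q=F(X,y)\,|\det D_\xi X|$ and $\tilde f=f(X)\,|\det D_\xi X|$. Along trajectories within the chart, \eqref{eq:transport} becomes
\begin{equation}\label{eq:tr2}
\tilde q(\xi)=e^{-\mu t}\tilde q(e^{t\Lambda}\xi)+\int_0^te^{-\mu\tau}\tilde f(e^{\tau\Lambda}\xi)\,d\tau ,
\end{equation}
where we suppress $y$. The trajectory through $\xi=e_1$ leaves $x_*$, so $\tilde q$ is $C^K$ near $(e_1,\bar y)$ by Lemma \ref{lem:der}(b). Let $\xi^+$ be near $e_1$, let $|\xi^-|_\infty\le1$, and let $t$ be large. Then \eqref{eq:tr2} shows that $\tilde q$ is $C^K$ near $(e^{-t\Lambda_+}\xi^+,\xi^-)$. Differentiating $K$ times in $\xi_1$, we find
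\begin{align*}
R_t(\xi,y)&:=e^{-\vartheta t}(\partial_1^K\tilde q)(e^{-t\Lambda_+}\xi^+,\xi^-)\\
&\phantom{:}=(\partial_1^K\tilde q)(\xi^+,e^{t\Lambda_-}\xi^-)+\int_0^te^{-\vartheta\tau}(\partial_1^K\tilde f)(e^{-\tau\Lambda_+}\xi^+,e^{(t-\tau)\Lambda_-}\xi^-)\,d\tau .
\end{align*}
As $t\to\infty$, this converges uniformly to a continuous function $R(\xi^+,y)$ that does not depend on $\xi^-$. Taking $\xi^-=0$, we obtain
\[
R(e_1,\bar y)=\lim_{z\downarrow0}z^{K-\alpha}\frac{d^K}{dz^K}\tilde q(ze_1,\bar y).
\]
By \eqref{eq:expansion}, this is a positive multiple of $A\,\alpha(\alpha-1)\cdots(\alpha-K+1)\ne0$. Hence, for large $t$, $R_t$ has constant sign and is bounded away from zero when $(\xi^+,y)$ is near $(e_1,\bar y)$ and $|\xi^-|_\infty\le1$.

\medskip
\noindent\emph{Step 3: The test functions.} Let $\bar x$ be given by Lemma \ref{lem:rank}. Select $m$ variables $y'$ among $y_1,\dots,y_\ell$ and $m$ variables $y''$ among $y_{\ell+1},\dots,y_n$ so that $B=D_{y'}D_{y''}\Theta_1(\bar x,\bar y)$ is invertible. Choose a small neighborhood $U\times V$ of $(\bar x,\bar y)$, with $V$ a box, on which $\|D_{y'}D_{y''}\Theta_1-B\|\le\frac14\|B^{-1}\|^{-1}$.

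Let $\theta(\xi^+)\ge0$ and $\chi(\xi^-,y)\ge0$ be nonzero smooth bump functions, concentrated near $e_1$ and near $(\Theta^-(\bar x,\bar y),\bar y)$ respectively. Define
\[
T_t(x,y)=\chi\big(\Theta^-(x,y),y\big)\;(\partial_1^K\theta)\big(e^{t\Lambda_+(y)}\Theta^+(x,y)\big),
\]
extended by zero. If the bumps are narrow enough and $t$ is large, $T_t$ is supported in $U\times V$. Clearly $\|T_t\|\le C$. Pass to the coordinates $\xi$, rescale $\xi^+$ by $e^{t\Lambda_+}$, and integrate by parts $K$ times. Since $\mu+\tr\Lambda_+=-\tr\Lambda_-$, Step 2 gives
\begin{equation}\label{eq:signal}
|\langle F,T_t\rangle|=\Big|\iint e^{t\tr\Lambda_-(y)}R_t(\xi,y)\,\theta(\xi^+)\,\chi(\xi^-,y)\,d\xi\,dy\Big|\ge ce^{-\kappa t}.
\end{equation}

\medskip
\noindent\emph{Step 4: The operator norm.} For fixed $x$, regard $T_t(x,\cdot)$ as the kernel of an operator between the $L^2$ spaces of the variables $(y_k)_{k>\ell}$ and $(y_k)_{k\le\ell}$. We claim that, uniformly in $x\in U$ and for large $t$,
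\begin{equation}\label{eq:op}
\|T_t(x,\cdot)\|_{\mathrm{op}}\le Ce^{-Lt}.
\end{equation}
By the Cauchy-Schwarz inequality it suffices to prove this for the operator in $(y',y'')$, uniformly in the other variables. Write $\partial_1^K\theta(\xi^+)=\int g(\eta)e^{i\eta\cdot\xi^+}d\eta$, where $g$ is $\eta_1^K$ times a Schwartz function. The substitution $\omega=e^{t\Lambda_+(y)}\eta$ gives
\[
T_t=\int a_t(x,y,\omega)\,e^{i\omega\cdot\Theta^+(x,y)}\,d\omega,\qquad a_t=\chi(\Theta^-,y)\,e^{-t\tr\Lambda_+}\,g(e^{-t\Lambda_+}\omega).
\]
Split the integral according to whether $\omega$ belongs to
\[
\Omega_t=\{\omega:\ |\omega_1|\ge e^{\lambda_0t}\ \text{ and }\ |\omega_i|\le e^{(\lambda_0-\delta)t}\text{ for all }i\ge2\}.
\]
If $\omega\notin\Omega_t$, then by \eqref{eq:gaps} either $|\eta_1|\le e^{-\delta t}$ or $|\eta|\ge e^{\delta t}$. This part of the kernel is therefore bounded pointwise by $Ce^{-K\delta t}\le Ce^{-Lt}$.

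If $\omega\in\Omega_t$, then $\omega\cdot\Theta^+=\omega_1S$, where $S=\Theta_1+O(e^{-\delta t})$ in $C^{m+3}$. So Lemma \ref{lem:horm} applies with $\tau=\omega_1$. Differentiating $g(e^{-t\Lambda_+(y)}\omega)$ in $y$ produces a factor $t$ and replaces $g$ by the Schwartz functions $\eta_i\partial_ig$. Thus
\[
\|a_t(x,\cdot,\omega)\|_{C^{m+1}}\le C(1+t)^{m+1}(1+e^{-\kappa t}|\omega|)^{-d-1}.
\]
After integration over $\Omega_t$, this part of the operator has norm at most $C(1+t)^{m+1}e^{(d\kappa-\lambda_0m/2)t}$. By the choice of $m$, \eqref{eq:op} follows.

\medskip
\noindent\emph{Step 5: Duality.} In computing $\sigma_N^\ell(F)$ we need only consider $v\in\mathscr S_N^\ell$ with $\|v\|\le2\|F\|$. For a.e.\ $x$, the kernel $v(x,\cdot)$ has rank at most $N$, so its nuclear norm is at most $\sqrt N$ times its $L^2$ norm. Then \eqref{eq:op} gives $|\langle v,T_t\rangle|\le C\sqrt Ne^{-Lt}$, and \eqref{eq:signal} gives
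\[
ce^{-\kappa t}\le C\|F-v\|+C\sqrt Ne^{-Lt}.
\]
Take $t=t_1+(\eps/\kappa)\log N$, so that $\sqrt Ne^{-(L-\kappa)t}=e^{-(L-\kappa)t_1}$. For a large fixed $t_1$, the last term is at most half of the left hand side. Hence $\|F-v\|\ge c'N^{-\eps}$.
\end{proof}

It remains to integrate over the variables that were held fixed.

\begin{thm}[No Algebraic Rate]\label{thm:lower}
Suppose that some sample has a saddle point. Then for every $\eps>0$ there are $\ell\in\N$ and $c>0$ such that
\[
\sigma_N(\qd)\ge\sigma_N^\ell(\qd)\ge cN^{-\eps}\qquad\text{for all }N\in\N .
\]
\end{thm}
\begin{proof}
Write $F_{n,y^0}$ for the function $F$ of Lemma \ref{lem:section}, which is defined for any $y^0\in\Gamma$. For integers $\ell<n$ and $j\ge1$, let
\[
\mathscr B_{\ell,n,j}=\{y^0\in\Gamma:\ \sigma_N^\ell(F_{n,y^0})\ge N^{-\eps}/j\ \text{ for all }N\}.
\]
These sets are closed, since $\qd$ is uniformly continuous. They cover the generic points by Lemma \ref{lem:section}. By Lemma \ref{lem:generic}(b), one of them has positive measure $\varpi$. For these indices, let $v\in\mathscr S_N^\ell$. Almost every function obtained from $v$ by fixing $(y_k)_{k>n}$ again belongs to $\mathscr S_N^\ell$. Fubini's theorem now gives $\|\qd-v\|^2\ge\varpi N^{-2\eps}/j^2$.
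\end{proof}

By Lemma \ref{lem:generic}(a), Theorems \ref{thm:upper} and \ref{thm:lower} leave out only the borderline case in which no sample has a saddle point and degenerate critical points occur only for $y\notin\Gamma^\circ$. In that case Theorem \ref{thm:upper} applies once the $\psi_k$ are multiplied by any common factor in $(0,1)$. On many domains the topology alone decides the alternative.

\begin{cor}\label{cor:top}
If $\overline D$ is not contractible, then some sample has a saddle point. The conclusion of Theorem \ref{thm:lower} then holds for all data satisfying Assumption \ref{ass}.
\end{cor}
\begin{proof}
Suppose that no sample has a saddle point. By Lemma \ref{lem:generic}(a), all critical points of $\uhat_0$ are nondegenerate maxima. Their basins of attraction are relatively open and partition the connected set $\overline D$, so there is only one. By compactness, the flow carries $\overline D$ in finite time into a small ball around it. Hence $\overline D$ is contractible.
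\end{proof}

\section{Convergence of the Finite Noise Minimizers}\label{sec:fn}
We now return to \eqref{eq:Pn}, and assume that $\qd(\cdot,y)$ satisfies its two constraints for every $y\in\Gamma$. This holds for suitable $q_{\min}$ and $q_{\max}$ in the setting of Theorem \ref{thm:upper}. It also holds for suitable bounds whenever Lemma \ref{lem:der}(a) applies with $r$ equal to the order of $H$. In \cite{BvW} the constraints are relaxed by an amount that tends to zero with $n$, which does not affect the arguments below. Minimizers exist, because $\hmix$ imbeds compactly in $L^2(D\times\Gamma^n)$ and $u(q)$ is continuous under a.e.\ convergence of admissible coefficients.

The link with Section \ref{sec:saddle} is a standard hyperbolic cross estimate, applied to a fixed number of variables.

\begin{lemma}\label{lem:cross}
For every $\ell$ there is a constant $C_\ell$, independent of $n$, such that $\sigma_N^\ell(v)\le C_\ell N^{-1/2}\|v\|_{\hmix}$ for all $v\in\hmix$.
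\end{lemma}
\begin{proof}
Expand $v$ in $y_1,\dots,y_\ell$ with respect to the normalized products of $\cos(j_i\pi(y_i+1)/2)$, $j\in\N_0^\ell$. The coefficients $v_j$ depend on $x$ and the remaining variables. With $W_j=\prod_i(1+j_i^2)$ we have $\sum_jW_j\|v_j\|^2\le\|v\|_{\hmix}^2$. Put $C_\ell^2=\sum_jW_j^{-1}<\infty$. The $N$th smallest weight is at least $N/C_\ell^2$, so it suffices to keep the $N$ terms of smallest weight.
\end{proof}

\begin{thm}[Rates for the Finite Noise Problem]\label{thm:fn}
Let $q_n^*$ minimize \eqref{eq:Pn} with $0<\beta\le1$. The following hold with constants independent of $n$ and $\beta$.
\begin{enumerate}
\item[(a)] If every critical point of every sample is a nondegenerate maximum, then
\[
\|q_n^*-\qd\|\le C\Big(\beta^{1/4}+\sum_{k>n}b_k\Big).
\]
\item[(b)] If some sample has a saddle point, then $\qd_n\notin\hmix$ for all sufficiently large $n$. Moreover, for every $\eps>0$ there is $c_\eps>0$ such that
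\[
\|q_n^*-\qd\|\ge c_\eps\beta^\eps .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) The coefficient $\qd_n$ is admissible and has zero misfit. By Theorem \ref{thm:upper} and the optimality of $q_n^*$,
\[
\|u(q_n^*)-\uhat^n\|_{L^2(\Gamma^n;H_0^1)}\le\beta^{1/2}\|\qd_n\|_{\hmix}\le C\beta^{1/2}.
\]
For coefficients $q,\tilde q$ that lie between fixed positive constants and in a fixed ball of $H^1(D)$, \cite[Theorem 2.2(ii)]{BCDPW} states that
\[
\int_D\frac{(q-\tilde q)^2}{q^2}\big(q|\nabla u(q)|^2+fu(q)\big)\,dx\le C\|u(q)-u(\tilde q)\|_{H_0^1}.
\]
For $q=\qd_n(\cdot,y)$ the weight is bounded below, uniformly in $n$ and $y$, by (ii) and compactness. Taking $\tilde q=q_n^*(\cdot,y)$ and integrating over $y$ gives $\|q_n^*-\qd_n\|\le C\beta^{1/4}$. Finally, \eqref{eq:cauchy} with $m=1$ gives $\|\qd_n-\qd\|\le C\sum_{k>n}b_k$.

(b) Apply Lemma \ref{lem:section} with $\eps=1/4$ to a finitely supported generic point. For large $n$ the function $F$ is $\qd_n$, and the bound $\sigma_N^\ell(\qd_n)\ge cN^{-1/4}$ excludes $\qd_n\in\hmix$ by Lemma \ref{lem:cross}.

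Comparison with the deterministic coefficient $\qd(\cdot,0)$ shows that $\|q_n^*\|_{\hmix}\le C\beta^{-1/2}$. We may assume $\eps\le1/2$. Theorem \ref{thm:lower}, with exponent $\eps/2$, and Lemma \ref{lem:cross} give
\[
\|q_n^*-\qd\|\ge\sigma_N^\ell(\qd)-\sigma_N^\ell(q_n^*)\ge cN^{-\eps/2}-CN^{-1/2}\beta^{-1/2}.
\]
Take $N=\lceil C'\beta^{-2}\rceil$. For large $C'$ the second term is at most half of the first, and the result follows.
\end{proof}

The loss in (b) is caused by the mixed derivatives in the penalty. Suppose that the penalty is instead $\frac\beta2\|q\|^2_{L^2(\Gamma;H)}$ and the data are not truncated, as in the infinite dimensional problem of \cite{BvW}. The proof of (a) then shows that every minimizer lies within $C\beta^{1/4}$ of $\qd$, with or without saddle points.

\section{Examples}\label{sec:ex}
In the following examples $f=1$ and $\uhat_0$ is the state of the coefficient $q=1$. We take $\psi_k=a_k\uhat_0\pi_k$ with decreasing $a_k>0$, where $\pi_1,\pi_2,\dots$ is a basis of the polynomials for which the functions $\uhat_0\pi_k$ are orthonormal in $H_0^1(D)$. Then \eqref{eq:data} is the KL series of the data in $H^1_0(D)$, with eigenvalues $a_k^2/3$. Part (iii) of Assumption \ref{ass} holds because $\uhat_0>0$ in $D$. Part (i) holds if the $a_k$ decay fast enough, and part (ii) holds if $\sum_kb_k$ is small.

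\begin{example}
Let $D$ be the unit disk, so that $\uhat_0=(1-|x|^2)/4$. If $\sum_kb_k$ is small, every sample has a negative definite Hessian throughout $\overline D$, and Theorems \ref{thm:upper} and \ref{thm:fn}(a) apply. For exponentially decaying $b_k$, the Legendre approximations converge faster than any power of $N$.
\end{example}

\begin{example}\label{ex:annulus}
Let $D=\{x\in\R^2:1<|x|<2\}$, so that
\[
\uhat_0=\frac{1-|x|^2}4+\frac{3\log|x|}{4\log2}.
\]
The critical points of $\uhat_0$ form a circle, on which the Hessian has eigenvalues $0$ and $-1$. Given $r\ge2$, the hypothesis of Lemma \ref{lem:der}(a) therefore holds once $\sum_kb_k$ is small. The data are then generated exactly by a uniformly positive coefficient with $r$ bounded derivatives in $x$ and $y$. Nevertheless, by Corollary \ref{cor:top}, no separated approximation converges to it at an algebraic rate.

With $H=H^2(D)$, the coefficient $\qd_n$ belongs to $\hmix$ as long as $2+ns\le r$, and fails to do so for all large $n$. Mixed smoothness is thus lost as more variables are retained.
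\end{example}

\begin{example}
The lower bound in Theorem \ref{thm:lower} cannot be improved without assumptions on the amplitudes. Let $\eps_N\in(0,1]$ be any sequence tending to zero, and put $n(N)=\lfloor1/\eps_N\rfloor$. Since $n(N)\to\infty$, the amplitudes in Example \ref{ex:annulus} can be chosen so that $\sum_{k>n(N)}b_k\le1/N$ for all $N$. Divide each of the first $n(N)$ axes into $\lfloor N^{1/n(N)}\rfloor$ equal intervals, and approximate $\qd$ by its value at the center of each resulting cell. This uses at most $N$ products. As $|\partial_{y_k}\qd|\le Cb_k$, we obtain
\[
\sigma_N(\qd)\le C\big(N^{-1/n(N)}+N^{-1}\big)\le2CN^{-\eps_N}.
\]
\end{example}

\section{Conclusion}
We have shown that, for analytic and nondegenerate data, the critical points of the samples determine whether the identified coefficient can be expanded efficiently in the variables of the data. With a single nondegenerate maximum, the inverse problem enjoys the rates known for the forward problem, and the mixed derivative penalty is justified uniformly in the stochastic dimension. A saddle point rules out every algebraic rate, and neither adaptivity, nor another univariate basis, nor faster decay of the KL eigenvalues restores one.

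The approximation bounds are unchanged if the law of $y$ has a density bounded above and below with respect to $dy$. They do not cover strongly dependent variables, such as those of data confined to a finite dimensional manifold. The lower bound also concerns only separated approximations of the random field itself. It leaves open the cost of computing moments of $\qd$, and that of approximations which, like \eqref{eq:Q}, follow the gradient flow of the data.

\end{document}
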